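# On the Number of Views That Two Different 3-D Objects Can Share

Claude

*Autonomous unpublished manuscript*

***Abstract*—Three distinct orthographic views determine a rigid noncoplanar set of $k$ points if the correspondence of points is known. If the viewing directions are known instead, $k+1$ views suffice. This note treats the case in which neither is known. For exact orthographic views in which all points are seen, the largest number of views common to two inequivalent noncoplanar $k$-point objects is shown to be of order $k^2$, under both rigid and affine equivalence. No genericity is assumed. In the affine case, this number gives the exact threshold at which every object can be identified from random examples.**

***Index Terms*—Correspondence, discrete tomography, learning from examples, moments, object recognition.**

## I. Introduction

### A. Background

Edelman [1] studied the learning of objects made of $k$ point features, seen in orthographic projection after a rotation or a general linear transformation. In his no-correspondence formulation, the learner receives unlabeled snapshots, and an object is represented by a stored collection of them. He bounded the number of examples needed to classify most future images correctly.

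Such a representation raises a different question. How large must a collection of snapshots be before it can belong to only one object? A distribution-free learner does not choose its examples, so the answer should hold for every object and every choice of distinct snapshots.

**Definition:** An *object* is a set of $k$ points in $\mathbb R^3$ not contained in a plane. An *image* is its orthogonal projection onto a plane, taken as an unlabeled multiset. In the *rigid* formulation, objects are equivalent if they differ by an isometry, and so are images. In the *affine* formulation, invertible affine maps replace isometries. A *view* is an equivalence class of images. Let $M_{\rm rig}(k)$ and $M_{\rm aff}(k)$ be the largest numbers of views common to two inequivalent objects in the two formulations.

Thus any $M+1$ distinct views determine an object, whereas $M$ may not.

**Theorem:** There is an absolute constant $C$ such that, for all $k\ge 11$,

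$$\frac{k^2}{2}-8\;\le\; M_{\rm aff}(k)\;\le\; M_{\rm rig}(k)\;\le\; Ck^2. \tag{1}$$

Section II proves the last two inequalities. Section III proves the first and derives a consequence for learning.

### B. Previous Work on Unique and Ambiguous Reconstruction

With correspondence, three views suffice in the rigid formulation [2], and two in the affine one [3], [4]. Without correspondence but with known poses, projections in any $k+1$ directions determine $k$ points. This goes back to Rényi [5] and Heppes [6], and the alternate vertices of a regular $2k$-gon show that it is sharp. Far fewer projections suffice if the known directions are well chosen [7], [8].

For unknown directions, Goncharov [9] and Basu and Bresler [10] proved uniqueness by the method of moments, under nondegeneracy conditions. Power sums have also been used to recover generic permuted data [11], and the pose of almost every known model [12]. These results leave out objects with degenerate moments. I know of no earlier worst-case bound, upper or lower, for unknown directions together with unknown correspondence, beyond what the known-direction examples imply. By (1), the linear bound of Rényi and Heppes fails in this setting by a factor of order $k$.

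The proof uses moments, as these papers do. Bézout's inequality applied directly to the moment equations gives $O(k^3)$. To reach $O(k^2)$, three further ideas are borrowed: the positivity argument for the size of spherical designs [13], the polynomials of least degree used for the joints problem [14], and the flecnode method of Cayley and Salmon, as used by Guth and Katz [15].

## II. Shared Views of 3-D Objects: An Upper Bound

### A. A Formulation in Terms of Moments

Place the centroid of each object at the origin. In the affine formulation, one may also arrange that $\sum_{x\in X}xx^T=I$ for each object $X$. Every image then has identity second-moment matrix, so an affine map between two images is an isometry. Hence $M_{\rm aff}(k)\le M_{\rm rig}(k)$.

For the rest of this section, $X$ and $Y$ are noncongruent objects. Their moments are the forms

$$f_j(\xi)=\sum_{x\in X}(\xi\cdot x)^j,\qquad g_j(\eta)=\sum_{y\in Y}(\eta\cdot y)^j .$$

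Let $S$ be the real unit sphere, and let $\Sigma=\{\xi\in\mathbb C^3:\xi\cdot\xi=1\}$.

A common view gives planes $E,E'$ through the origin and a linear isometry $T:E\to E'$ carrying the image of $X$ onto that of $Y$. Therefore

$$f_j(\xi)=g_j(\eta)\qquad(j=1,\dots,k) \tag{2}$$

on the *common circle* $\{(\xi,T\xi):\xi\in E\cap S\}$. Different views give different circles.

The *degree* of a complex algebraic set will mean the sum of the degrees of its irreducible components. By Bézout's inequality [16], imposing an equation of degree $j$ multiplies the degree by at most $j$.

**Lemma 1:** If all common circles lie in an algebraic subset of $\Sigma\times\Sigma$ of dimension at most two and degree $\Delta$, then there are at most $k\Delta$ common views.

*Proof:* By Newton's identities, (2) defines the union, over all bijections $\pi:X\to Y$, of the linear spaces

$$L_\pi=\{(\xi,\eta):\xi\cdot x=\eta\cdot\pi(x)\text{ for all }x\in X\}.$$

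Both objects span $\mathbb R^3$, so $L_\pi$ projects injectively to each factor. If $\dim L_\pi\le2$, it meets $\Sigma\times\Sigma$ in dimension at most one. Otherwise it is the graph of an invertible real matrix $A$, with $x=A^T\pi(x)$. The intersection could then have dimension two only if $A$ preserved the irreducible surface $\Sigma$, which would make the objects congruent.

Thus (2) has no surface of solutions in $\Sigma\times\Sigma$. Cut each two-dimensional component of the given set by an equation from (2) that does not vanish on it. The result has dimension at most one and degree at most $k\Delta$. Different common circles are Zariski dense in different components of it. ∎

It remains to find such a set with $\Delta=O(k)$. Three integers attached to $X$ will be used:

- $d$ is the least $j$ for which $f_j$ is nonconstant on $S$. Write $f=f_d$.
- $t$ is the least $j$ for which $\det(\xi,\nabla f,\nabla f_j)\not\equiv0$.
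- $\delta=\delta(f)$ is defined by writing $\xi\times\nabla f=\mu D$, where $\mu$ is a real form and the three components of $D$ are real forms of degree $\delta$ without a common factor.

The values $f_1(\xi),\dots,f_k(\xi)$ determine $\xi$ up to finitely many choices, so they cannot all be constant along an arc. Applying this to a level arc of $f$ gives $d<t\le k$. The definitions also give

$$D\cdot\xi=0,\qquad D\cdot\nabla f_j=0\quad(j<t). \tag{3}$$

A form is *axial* if it is invariant under all rotations about some vector $e$. If $f$ is axial, then $D$ is proportional to $e\times\xi$, and $\delta=1$.

### B. Constraints Imposed by the Number of Features

Put $s=\lfloor\sqrt{2k}\rfloor$, so that $(s+1)(s+2)/2>k$.

**Lemma 2:** If a real form $h$ of degree $m$ vanishes on $X$, and $f_{2m}$ is invariant under a rotation $\rho$, then $h$ vanishes on $\rho X$. Consequently, every nonzero real form vanishing on $X$ has degree at least $d/2$, and $d\le2s$.

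*Proof:* The powers $(\xi\cdot x)^{2m}$ span the forms of degree $2m$ in $x$. Hence $h^2$ has the same sum over $\rho X$ as over $X$, namely zero. If $2m<d$, this holds for every rotation, so $h=0$. Finally, a dimension count gives a nonzero form of degree $s$ vanishing on $X$. ∎

**Lemma 3:** If $f$ is axial, then $dt\le16k$.

*Proof:* Let $m=\lfloor(t-1)/2\rfloor$. By (3), $f_{2m}$ is invariant under the same rotations. Under these rotations, each point of $X$ off the axis sweeps out a circle. The cone over that circle has an irreducible equation of degree one or two. Let $Q$ be the product of the distinct equations so obtained, and let $\kappa=\deg Q\ge1$.

The product of $Q$ with a linear form vanishing on the axis vanishes on $X$. By Lemma 2, $\kappa+1\ge d/2$, so $\kappa\ge d/4$. By the same lemma, every form of degree $m$ vanishing on $X$ is divisible by $Q$. Evaluation on $X$ has rank at most $k$, and therefore

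$$k\ge\sum_{i=0}^{\min(\kappa,m+1)-1}(m+1-i)\ge\min(\kappa,m+1)\,\frac{m+2}{2}\ge\frac d4\cdot\frac t4. \qquad ∎$$

**Lemma 4:** If $\delta\le2$, then $dt\le64k$.

*Proof:* The identity $D\cdot\xi=0$ excludes $\delta=0$. For $\delta=1$, it forces $D=e\times\xi$ for some $e$. Then $f$ is axial, and Lemma 3 applies.

Let $\delta=2$. Denote by $K(x)$ the determinant of the quadratic form $\xi\mapsto x\cdot D(\xi)$. This is a cubic form in $x$.

First, $K\not\equiv0$. Otherwise all the conics $x\cdot D=0$ are singular. They have finitely many base points, and by Bertini's theorem a general member is smooth away from these. Being singular at a given point is a linear condition on $x$, so some complex base point $p$ is singular on every member. This means $\partial_pD=0$. Differentiating $D\cdot\xi=0$ along $p$ gives $D\cdot p=0$. Hence $D$ is a linear form times $p\times\xi$, contrary to the absence of a common factor.

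If $K$ vanishes on $X$, then $d\le6$ by Lemma 2, and $dt\le6k$. Assume therefore that $X'=\{x\in X:K(x)\ne0\}$ is nonempty.

For every polynomial $R$ of degree at most $t$,

$$\sum_{x\in X}\ \sum_{a=1}^3x_a\,\big(D_a(\partial)R\big)(x)=0. \tag{4}$$

Indeed, for $R(x)=(\xi\cdot x)^{j+1}$ the left side is $(j+1)D(\xi)\cdot\nabla f_j(\xi)$, which vanishes for $j<t$.

Let $h$ be a real polynomial vanishing on $X$, with $4\deg h-1\le t$. Put $r(x)=x\cdot D(\nabla h(x))$. For $R=h^2r$, equation (4) reads $2\sum_X r^2=0$. Thus

$$x\cdot D(\nabla h(x))=0\qquad(x\in X). \tag{5}$$

Two such polynomials with independent gradients will now be constructed. Let $q_1$ be a nonzero polynomial of least degree vanishing on $X'$. By minimality, the set $X''=\{x\in X':\nabla q_1(x)\ne0\}$ is nonempty. Choose a direction $e$ with $\partial_eq_1\ne0$ throughout $X''$.

Among nonzero polynomials that are constant along $e$ and vanish on $X''$, let $q_2$ have least degree. Again by minimality, $\nabla q_2(x_0)\ne0$ for some $x_0\in X''$. By a dimension count, both $q_1$ and $q_2$ have degree at most $s$. The polynomials

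$$h_1=Kq_1,\qquad h_2=K\,(\partial_eq_1)\,q_2$$

vanish on $X$ and have degree at most $2s+2$. Their gradients at $x_0$ are independent, since both are nonzero and only the second is orthogonal to $e$.

If $t\ge8s+7$, then (5) applies to every linear combination of $h_1$ and $h_2$. The quadratic form $x_0\cdot D$ then vanishes on a plane, contradicting $K(x_0)\ne0$. Hence $t\le16s$, and $dt\le32s^2\le64k$. ∎

### C. Contact Analysis

In this subsection, $f$ and $g$ are any two real forms of degree $d$ that are nonconstant on $S$. The aim is to show that, unless one of them has $\delta\le2$, all circles along which they agree lie on a surface of degree $O(d^2)$.

A *frame* is an orthonormal pair $(\xi,v)$. It has a normal $u=\xi\times v$ and a great circle $\gamma(\varphi)=\xi\cos\varphi+v\sin\varphi$. Its *profile* for $f$ is the function $f(\gamma(\varphi))$.

**Lemma 5:** Suppose that all frames in an analytic one-parameter family have the same nonconstant profile $P$ for $f$, and that their circles are not all the same. Then $f$ is axial.

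*Proof:* Let $u_\tau$ and $\omega_\tau$ be the normal and the angular velocity at parameter $\tau$. At each point $\xi$ of circle $\tau$, the derivative of $f$ along $\omega_\tau\times\xi$ is zero. The circles from any parameter interval cover an open set. It therefore suffices to show that $\omega_\tau$ has constant direction on some interval.

If the normals do not span $\mathbb R^3$, all the circles pass through one point $e$. Its position $\varphi_\tau$ satisfies $P(\varphi_\tau)=f(e)$, so $\varphi_\tau$ is constant. Hence $\omega_\tau$ is parallel to $e$.

Suppose that the normals span $\mathbb R^3$. Fix $\sigma$. Apart from a discrete set of $\tau$, circle $\tau$ crosses circle $\sigma$ at a point $\xi$ where $P'\neq 0$, so that $f|_S$ has nonzero gradient there. The tangent vectors $\omega_\sigma\times\xi$ and $\omega_\tau\times\xi$ are then parallel. Equivalently, $(u_\sigma\times u_\tau)\cdot(\omega_\sigma\times\omega_\tau)=0$. Writing $\alpha_\tau=\omega_\tau\cdot u_\tau$, continuity gives

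$$(\omega_\sigma\cdot u_\tau)(\omega_\tau\cdot u_\sigma)=\alpha_\sigma\alpha_\tau\qquad\text{for all }\sigma,\tau. \tag{6}$$

If $\alpha\equiv0$, analyticity gives $\omega_\sigma\cdot u_\tau\equiv0$, so $\omega\equiv0$, which is impossible. Restrict to an interval on which $\alpha\ne0$. By (6), each function $\tau\mapsto1/(\omega_\sigma\cdot u_\tau)$ is a linear combination of the three coordinates of $\omega_\tau/\alpha_\tau$. Any four of these functions are therefore dependent.

Let $\Gamma$ be the Zariski closure of the directions $u_\tau$ in the complex projective plane. It is irreducible and is not contained in a line. If the direction of $\omega_\sigma$ varies, the forms $u\mapsto\omega_\sigma\cdot u$ define infinitely many lines. Choose four of these forms, $\ell_1,\dots,\ell_4$, so that each $\ell_i$ vanishes at a point $p_i\in\Gamma$ where no earlier one does.

This choice is clearly possible if $\Gamma$ is the whole plane. If $\Gamma$ is a curve, the earlier lines meet it in a finite set $B$. Only finitely many lines meet $\Gamma$ within $B$ alone, since such a line either joins two points of $B$ or is tangent to $\Gamma$ at one.

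Take a dependence $\sum_{j\le i}\beta_j/\ell_j=0$ with $\beta_i\ne0$. Clearing denominators gives an identity on $\Gamma$, and evaluation at $p_i$ gives a contradiction. ∎

Let

$$W=\{(\xi,\eta)\in\Sigma\times\Sigma:f(\xi)=g(\eta)\}.$$

This set has pure dimension three and degree at most $4d$. The fibers of its two projections have dimension at most one, so each component projects densely to both factors.

Let $F\subset W$ consist of the real pairs $(\xi,\eta)$ that admit frames $(\xi,v)$ and $(\eta,\tilde v)$ whose profiles, for $f$ and $g$ respectively, have equal derivatives of orders $0,\dots,35$ at $\varphi=0$.

**Lemma 6:** If $\delta(f)>2$ and $\delta(g)>2$, then $F$ lies in an algebraic subset of $W$ of dimension at most two and degree $O(d^2)$, with an absolute implied constant.

*Proof:* *1) Construction of the set.* Membership in $F$ is a condition on $\xi$, $\eta$, and the partial derivatives of $f$ and $g$ up to order $35$. The form of this condition does not depend on $f$, $g$, or $d$. By the Tarski–Seidenberg theorem [17], it is decided by the signs of a fixed list of polynomials in these quantities. Substitution gives $O(1)$ polynomials in $(\xi,\eta)$, each of degree $O(d)$. Add $|\xi\times\nabla f|^2$ and $|\eta\times\nabla g|^2$ to the list. Neither of these two vanishes identically on a component of $W$.

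Cut each component of $W$ by the product of the listed polynomials that do not vanish identically on it. This gives a set of dimension at most two and degree $O(d^2)$.

Suppose that some point of $F$ lies outside this set. Both spherical gradients are nonzero there, so $W$ is smooth there. All listed polynomials have constant signs on the nearby real points of $W$. Thus $F$ contains a three-dimensional piece $U$ of the real locus of $W$, and both projections $U\to S$ are submersions. Semialgebraic choices exist and are analytic on a dense open set [17]. After shrinking $U$, one may therefore take $v$ and $\tilde v$ to be analytic functions on $U$. The remaining steps derive a contradiction.

*2) A relation along each frame.* For a frame $(\xi,v)$, put

$$G(\varphi)=\gamma'(\varphi)\cdot\nabla f(\gamma(\varphi)),\qquad H(\varphi)=u\cdot\nabla f(\gamma(\varphi)).$$

An infinitesimal rotation moves $\gamma(\varphi)$ with velocity $c\gamma'+\lambda u$, where $c$ is a constant and $\lambda$ is a linear form in $(\cos\varphi,\sin\varphi)$. It changes the profile at the rate $cG+\lambda H$. Tildes will denote the same quantities for $g$.

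A tangent vector to $U$ rotates both frames and preserves the agreement of the profiles through order $35$. Since $\tilde G=G+O(\varphi^{35})$,

$$\tilde\lambda\tilde H=\lambda H+(c-\tilde c)G+O(\varphi^{35}). \tag{7}$$

Choose a nonzero tangent vector along which $\eta$ is stationary. It has $\tilde c_1=\tilde\lambda_1(0)=0$ and $(\lambda_1(0),c_1)\ne(0,0)$. Choose a second tangent vector with $\tilde\lambda_2(0)=1$. Eliminating $\tilde H$ between the two instances of (7) gives

$$bH+aG=O(\varphi^{35}), \tag{8}$$

where

$$b=\tilde\lambda_2\lambda_1-\tilde\lambda_1\lambda_2,\qquad a=c_1\tilde\lambda_2-(c_2-\tilde c_2)\tilde\lambda_1 .$$

Here $b$ is a quadratic form and $a$ is a linear form. They are not both zero, because $(b(0),a(0))=(\lambda_1(0),c_1)$.

*3) A nonzero Wronskian.* For any frame, let $w(\xi,v)$ be the Wronskian at $\varphi=0$ of

$$H\cos^2\varphi,\quad H\cos\varphi\sin\varphi,\quad H\sin^2\varphi,\quad G\cos\varphi,\quad G\sin\varphi .$$

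Rotations act with determinant one on binary linear and quadratic forms. Hence the Wronskian at a general $\varphi$ is $w(\gamma(\varphi),\gamma'(\varphi))$. For fixed $\xi$, the $n$th derivatives of the five functions at $0$ have degree at most $n+1$ in $v$. Thus $w$ is a trigonometric polynomial of degree at most $1+2+3+4+5=15$ in the angle of $v$.

The function $w$ is not identically zero. If it were, the five analytic functions would be dependent on every circle, giving an exact nontrivial relation $bH+aG=0$. Since $\gamma\times\nabla f=Gu-H\gamma'$, the field $\mu D$ would be parallel on that circle to $bu+a\gamma'$, a nonzero vector of quadratic forms.

Take a circle on which $\mu\not\equiv0$ and whose complexified plane avoids the finitely many projective zeros of $D$. On this plane the components of $D$ have no common factor. Then $bu+a\gamma'$ is a polynomial multiple of $D$, which contradicts $\delta(f)>2$.

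*4) Reduction to a fixed profile.* By (8), every frame $(\xi,v)$ arising from $U$ satisfies

$$w(\gamma(\varphi),\gamma'(\varphi))=O(\varphi^{31}). \tag{9}$$

The manifold of frames is connected and three-dimensional, and $w$ is analytic and nonzero. So the map from $U$ to frames has rank two. After shrinking $U$, the vector $v$ is therefore a function of $\xi$ alone.

Consider the flow $(\xi,v)\mapsto(\gamma(\varphi),\gamma'(\varphi))$. If it were transverse to the graph of $v$ somewhere, then $(\xi,\varphi)$ would be local coordinates on frames. By (9), $w$ would be divisible by $\varphi^{31}$ in these coordinates. For an open set of $\xi$, the trigonometric polynomial $w(\xi,\cdot)$ would then have a zero of order at least $31$, and would vanish identically. This contradicts Step 3. The flow is therefore tangent to the graph, so the integral curves of $v$ are arcs of great circles.

The same reasoning for $g$ makes $\tilde v$ a function of $\eta$ alone. On $U$ one has $\partial_vf(\xi)=\partial_{\tilde v}g(\eta)$. Moving $\xi$ along a level curve of $f$, with $\eta$ fixed, shows that locally $\partial_vf=A(f)$ for an analytic function $A$.

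If $A\equiv0$, then $f$ is constant on each of these great circles. They cover an open set and any two of them meet, so $f$ would be constant. Hence there is a level arc of $f$ on which $A\ne0$. The profiles of the frames along this arc solve $P'=A(P)$ with the same initial value. They are therefore equal and nonconstant, and their circles cover an open set. By Lemma 5, $f$ is axial. Then $\delta(f)=1$, a contradiction. ∎

### D. Proof of the Upper Bound

Suppose first that the two objects have different values of $d$, and that $X$ has the smaller. Then $g_d$ is constant on $S$. Each common view gives a different great circle on which $f_d$ equals this constant. That level set has degree at most $2d$ in $\Sigma$, so there are at most $d\le k$ common views.

Now suppose that the values of $d$ agree, and put $f=f_d$, $g=g_d$. Every common circle lies in $F$.

If $\delta(f)>2$ and $\delta(g)>2$, Lemma 6 places all common circles in a set of dimension at most two and degree $O(d^2)$. By Lemma 2, this degree is $O(k)$.

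Otherwise, by symmetry, assume $\delta(f)\le2$. At a general point of each component of $W$, the functions $f$ and $f_t$ are local coordinates on the first factor. Thus $f_t(\xi)$ can be varied while $f(\xi)$ and $\eta$ stay fixed. It follows that $W\cap\{f_t(\xi)=g_t(\eta)\}$ has dimension at most two. It contains all common circles, and by Lemma 4 its degree is at most $4dt\le256k$.

In both cases, Lemma 1 gives $O(k^2)$ common views. ∎

## III. Shared Views of 3-D Objects: A Construction

The order $k^2$ is attained by objects rotating on a turntable, with no two features coinciding in any of the shared views.

For $k\ge11$, choose coprime integers $5\le n_1<n_2$ with $n_1+n_2=k$. Their difference can be taken to be $1$ for odd $k$, $2$ for $k\equiv0\pmod4$, and $4$ for $k\equiv2\pmod4$. Put $n=n_1n_2$, so that $2n\ge k^2/2-8$. Let $X_\alpha$ consist of two regular polygons, the upper one turned through the angle $\alpha$:

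$$X_\alpha=\Big\{\big(\cos\tfrac{2\pi i}{n_1},\ \sin\tfrac{2\pi i}{n_1},\ 0\big)\Big\}_{i}\ \cup\ \Big\{\big(\cos(\alpha+\tfrac{2\pi j}{n_2}),\ \sin(\alpha+\tfrac{2\pi j}{n_2}),\ 1\big)\Big\}_{j}.$$

Take $\alpha=\pi/(2n)$ and $\beta=\pi/(4n)$.

*The objects $X_\alpha$ and $X_\beta$ are inequivalent.* The two polygon planes are the only planes containing five or more points, and they contain different numbers of points. An affine equivalence must therefore preserve each plane and each center. It acts on both planes by the same linear map, which is a symmetry of the $n_1$-gon. This requires $\beta\equiv\pm\alpha\pmod{2\pi/n}$, which is false.

*They have $2n$ common images.* Let $I_\alpha(\theta)$ be the image of $X_\alpha$ on the vertical plane containing $(\cos\theta,\sin\theta,0)$. It consists of two horizontal rows. Their abscissas are the roots of

$$T_{n_1}(x)=\cos n_1\theta\qquad\text{and}\qquad T_{n_2}(x)=\cos n_2(\theta-\alpha),$$

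where $T_j$ is the Chebyshev polynomial. The image is thus encoded by a point moving on a Lissajous curve, and the common images are crossings of two such curves. Explicitly, $I_\alpha(\theta)=I_\beta(\theta')$ if and only if, for some signs $\epsilon_1,\epsilon_2$,

$$\theta'\equiv\epsilon_1\theta\pmod{2\pi/n_1},\qquad\theta'\equiv\beta+\epsilon_2(\theta-\alpha)\pmod{2\pi/n_2}. \tag{10}$$

By coprimality, (10) can be solved for $\theta'$ exactly when

$$(\epsilon_1-\epsilon_2)\,\theta\equiv\beta-\epsilon_2\alpha\pmod{2\pi/n}. \tag{11}$$

Taking opposite signs gives a common image whenever

$$n\theta\equiv\pi/8\quad\text{or}\quad n\theta\equiv3\pi/8\pmod\pi. \tag{12}$$

There are $2n$ such angles in $[0,\pi)$.

*These images are pairwise inequivalent.* A repeated point in a row would require $n\theta\equiv0$ or $\pi/2\pmod\pi$, so there is none. An affine equivalence between $I_\alpha(\theta)$ and $I_\alpha(\theta')$ must then preserve each row. The abscissas in each row have mean $0$ and mean square $1/2$. Hence the map is the identity or the horizontal reflection, and the latter amounts to adding $\pi$ to $\theta'$.

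Now apply (10) and (11) with $\beta$ replaced by $\alpha$. Opposite signs require $n\theta\equiv0$ or $\pi/2\pmod\pi$, which (12) excludes. Two minus signs require $2n\alpha\in2\pi\mathbb Z$, which is false. Two plus signs give $\theta'\equiv\theta\pmod{2\pi}$. Thus the $2n$ angles give $2n$ different affine views, and the theorem is proved. ∎

The number of shared views also decides when random examples identify an object.

**Corollary:** In the affine formulation, let $M=M_{\rm aff}(k)$. Suppose that views of a $k$-point object are drawn independently from a distribution giving each single view probability at most $p$.

1. If $p<1/M$, then $2m+1$ examples determine the object, up to equivalence, with probability at least $1-(k!+1)(pM)^m$.
2. If $p\ge1/M$, there are two inequivalent objects and such a distribution for which no number of examples distinguishes them.

*Proof:* Except with probability at most $p^m$, the first $m+1$ examples contain two different views. A centered labeled object is determined, up to equivalence, by the three-dimensional subspace of $\mathbb R^k$ spanned by its coordinate vectors. Two different labeled views give two different planes in this subspace, and these span it. Each matching between the two views therefore yields at most one object, so at most $k!$ candidates remain. Each wrong candidate is consistent with the last $m$ examples with probability at most $(pM)^m$. This proves the first part.

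For the second, take two inequivalent objects with $M$ common views, and the uniform distribution on those views. ∎

## IV. Discussion

For exact views, the loss of correspondence has a definite cost. A constant number of distinct labeled views determines a noncoplanar object. For unlabeled views the worst-case number is at most $k+1$ if the poses are known, and of order $k^2$ if they are not. In the affine formulation with correspondence, any distribution that is not concentrated on one view eventually identifies the object. Without correspondence, a guarantee in terms of the largest probability of a view requires that probability to be below a threshold of order $k^{-2}$.

This does not conflict with the prediction bounds of [1]. A learner that sees only the common views of $X_\alpha$ and $X_\beta$ can classify further examples from the same source correctly without knowing which object it has seen.

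The constant $C$ comes partly from quantifier elimination and has not been computed. Whether the coefficient $1/2$ in (1) is asymptotically optimal remains open. The proof gives no efficient reconstruction algorithm, and it does not cover noise, occlusion, or perspective projection.

## References

[1] S. Edelman, "On learning to recognize 3-D objects from examples," *IEEE Trans. Patt. Anal. Machine Intell.*, vol. 15, 1993.

[2] S. Ullman, *The Interpretation of Visual Motion.* Cambridge, MA: MIT Press, 1979.

[3] S. Ullman and R. Basri, "Recognition by linear combinations of models," *IEEE Trans. Patt. Anal. Machine Intell.*, vol. 13, 1991.

[4] J. J. Koenderink and A. J. van Doorn, "Affine structure from motion," *J. Opt. Soc. Amer. A*, vol. 8, pp. 377–385, 1991.

[5] A. Rényi, "On projections of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 3, pp. 131–142, 1952.

[6] A. Heppes, "On the determination of probability distributions of more dimensions by their projections," *Acta Math. Acad. Sci. Hungar.*, vol. 7, pp. 403–410, 1956.

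[7] J. Matoušek, A. Přívětivý, and P. Škovroň, "How many points can be reconstructed from $k$ projections?" *SIAM J. Discrete Math.*, vol. 22, pp. 1605–1623, 2008.

[8] C. G. Lester and R. H. Sørensen, "How many sorted projections determine any $n$ points in $\mathbb R^k$?" arXiv:2611.06470, 2026.

[9] A. B. Goncharov, "Methods of integral geometry and recovering a function with compact support from its projections in unknown directions," *Acta Appl. Math.*, vol. 11, pp. 213–222, 1988.

[10] S. Basu and Y. Bresler, "Uniqueness of tomography with unknown view angles," *IEEE Trans. Image Processing*, vol. 9, pp. 1094–1106, 2000.

[11] Y. Yao, L. Peng, and M. C. Tsakiris, "Unlabeled principal component analysis and matrix completion," arXiv:2101.09446.

[12] S. S. Bhattacharjee, D. Campbell, and R. Shome, "Correspondence-free camera pose estimation by matching moments," arXiv:2611.20797, 2026.

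[13] P. Delsarte, J. M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geom. Dedicata*, vol. 6, pp. 363–388, 1977.

[14] H. Kaplan, M. Sharir, and E. Shustin, "On lines and joints," *Discrete Comput. Geom.*, vol. 44, pp. 838–843, 2010.

[15] L. Guth and N. H. Katz, "On the Erdős distinct distances problem in the plane," *Ann. of Math.*, vol. 181, pp. 155–190, 2015.

[16] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, pp. 239–277, 1983.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry.* Berlin: Springer, 1998.
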